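\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem*{mainthm}{Theorem \ref{main}}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem{nota}{Notation}[section]
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\Gr}{\mathbf{Gr}\,}
\newcommand{\da}{\hat{a}^{*}}

\title{Interaction decomposition by a single extension step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
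Sergeant-Perthuis proved that an increasing family of subspaces of a vector space, indexed by a well-founded poset, has an interaction decomposition exactly when it has the intersection property. The known method chooses all the summands in advance, and then needs one argument to show that they are independent and another to show that they span. We give a proof in which both arguments are replaced by one equality of subspaces. This equality allows a decomposition over a proper lower set to be extended by one element, so a maximal such decomposition covers the whole poset. The poset may be any well-founded one, and the field and the dimensions are arbitrary. The only outside facts used are Zorn's lemma and the existence of complementary subspaces.

\smallskip
\noindent\textbf{MSC2020 subject classifications:} Primary 06F25; secondary 15A03, 62H22.\\
\noindent\textbf{Keywords.} Interaction decomposition, intersection property, well-founded poset.
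\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Let $E=\prod_{i\in I}E_i$ be a product of finitely many finite sets. For $a\subseteq I$, the factor space $\U(a)\subseteq\R^E$ consists of the functions that depend only on the coordinates in $a$. A classical result, used in the theory of graphical models, provides subspaces $S_b$ such that
\begin{equation}
\U(a)=\bigoplus_{b\subseteq a}S_b\qquad\text{for all }a\subseteq I.
\end{equation}
See \cite{Speed} for its history and \cite[Appendix B]{Lauritzen} for a textbook account.

Sergeant-Perthuis \cite{SP} replaced the subsets of $I$ by any well-founded poset, and determined which increasing families of subspaces split in this way. Versions for functors \cite{BPSV} and for Hilbert spaces \cite{SPH} followed. Related results are the criterion for finitely many subspaces to have a common adapted basis \cite[Chapter 1, Proposition 7.1]{PP} and the description of projective functors on posets by D\'iaz Ramos \cite{DR}. The purpose of this note is a simpler proof of the theorem of \cite{SP}.

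\begin{nota}
Throughout, $V$ is a vector space over a field $\K$, and $\Gr V$ is the set of its subspaces ordered by inclusion. We write $\A$ for a poset and $\U:\A\to\Gr V$ for an increasing map. For $\B\subseteq\A$ we put $\U(\B)=\sum_{b\in\B}\U(b)$, an empty sum being $0$.
\end{nota}

\begin{defn}\label{decomposition}
A \emph{decomposition} of $\U$ is a family $(S_a)_{a\in\A}$ of subspaces of $V$ whose sum is direct and such that $\U(a)=\sum_{b\leq a}S_b$ for every $a\in\A$. If there is one, $\U$ is \emph{decomposable}.
\end{defn}

\subsection{Main result of this note}

\subsubsection{Well-founded posets}
We call $\A$ \emph{well-founded} when each of its non-empty subsets has a minimal element. Equivalently, $\A$ contains no infinite strictly decreasing sequence.

\subsubsection{The intersection property}
A subset $\B\subseteq\A$ is a \emph{lower set} if $c\leq b$ and $b\in\B$ imply $c\in\B$. Each $a\in\A$ determines three lower sets,
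\[
\hat a=\{b: b\leq a\},\qquad \da=\{b: b<a\},\qquad \check a=\{b: a\not\leq b\}.
\]
The two conditions introduced in \cite{SP} are the \emph{intersection property}
\begin{equation}\label{I}\tag{I}
\U(\B)\cap\U(\C)\subseteq\U(\B\cap\C)\qquad\text{for all lower sets }\B,\C,
\end{equation}
and the condition
\begin{equation}\label{C}\tag{C}
\U(a)\cap\U(\check a)\subseteq\U(\da)\qquad\text{for all }a\in\A.
\end{equation}

\subsubsection{The equivalence theorem}
The following is Theorem 5.1 of \cite{SP} together with its corollaries.

\begin{mainthm}
Let $\A$ be a well-founded poset, $V$ a vector space and $\U:\A\to\Gr V$ an increasing map. Then decomposability of $\U$, property \eqref{I} and property \eqref{C} are equivalent.
\end{mainthm}

The substance is that \eqref{C} implies decomposability. In \cite{SP}, a complement $S_a$ of $\U(\da)$ in $\U(a)$ is first chosen for every $a$, and two separate statements are then proved about this family.
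\begin{enumerate}
\item Its sum is direct. This is shown by induction on the number of summands, by isolating the maximal indices and applying a criterion for direct sums \cite[Proposition 5.2 and Lemma 4.1]{SP}.
\item It spans each $\U(a)$. This is shown by well-founded induction.
\end{enumerate}
The same division into two parts occurs in \cite[Section 3.4]{SPH} and, for pairs of filtrations, in \cite[Theorems 13 and 14]{Gallup}. Part (1) can be shortened by looking at a single maximal index in a linear relation, as in \cite{PP,GS}, but there remain two arguments, one starting from a maximal element and the other from a minimal one.

Our proof has one. If a lower set $\B$ has already been decomposed and $a$ is minimal outside $\B$, then \eqref{C} says that
\[
\U(a)\cap\U(\B)=\U(\da).
\]
A complement in $\U(a)$ of the left side is independent of the existing summands. A complement of the right side is exactly what is missing to span $\U(a)$. So one choice meets both requirements, and nothing is left to prove about the final family. In particular, \eqref{C} is never applied to the terms of a linear relation.

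The tools are standard. Zorn's lemma is used as in the construction of a basis. Adding one element at a time to a lower set is a familiar device for finite posets: see \cite[Proposition 10]{BD}, which follows Shepard, and \cite[Theorem 6.1]{Vandervorst}. The finite case in \cite[Theorem 4.1]{SP} is also built up inductively, by whole layers and with the help of the criterion in (1). The complements themselves are those of \cite{SP}. Our contribution is the reduction of the general theorem to the step above, which we have not seen in the literature.

\subsection{Structure of this note}

Sections \ref{necessary} and \ref{sufficient} contain the entire proof. Section \ref{further} records what else the extension step gives and shows that well-foundedness is needed. Section \ref{factor} returns to factor spaces.

\section{Decomposability implies the intersection property}\label{necessary}

If $(S_a)_{a\in\A}$ is a decomposition of $\U$, then for every lower set $\C$,
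\begin{equation}\label{lower}
\U(\C)=\sum_{b\in\C}\ \sum_{c\leq b}S_c=\bigoplus_{c\in\C}S_c .
\end{equation}

\begin{prop}\label{easy}
Over any poset, decomposability implies \eqref{I}, and \eqref{I} implies \eqref{C}.
\end{prop}

\begin{proof}
By \eqref{lower}, a vector of $\bigoplus_{a}S_a$ lies in $\U(\C)$ exactly when its components outside $\C$ vanish. This gives \eqref{I}. Applying \eqref{I} to $\hat a$ and $\check a$ gives \eqref{C}, because $\U(\hat a)=\U(a)$ and $\hat a\cap\check a=\da$.
\end{proof}

\section{The intersection property implies decomposability over well-founded posets}\label{sufficient}

By a \emph{partial decomposition} we mean a decomposition $(S_b)_{b\in\B}$ of the restriction of $\U$ to a lower set $\B$. It satisfies \eqref{lower} for all lower sets $\C\subseteq\B$.

\begin{thm}\label{main}
Let $\A$ be a well-founded poset, $V$ a vector space and $\U:\A\to\Gr V$ an increasing map. Then decomposability of $\U$, property \eqref{I} and property \eqref{C} are equivalent.
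\end{thm}

\begin{proof}
By Proposition \ref{easy}, it suffices to assume \eqref{C} and find a decomposition. Order the partial decompositions by extension. The empty family is one, and so is the union of any chain of them, since directness involves only finitely many summands at a time. Zorn's lemma gives a maximal one, $(S_b)_{b\in\B}$.

Suppose that $\B\neq\A$, and let $a$ be minimal in $\A\setminus\B$. Then $\da\subseteq\B$ by minimality, and $\B\subseteq\check a$ because $\B$ is a lower set not containing $a$. Hence \eqref{C} gives
\begin{equation}\label{step}
\U(a)\cap\U(\B)=\U(\da).
\end{equation}
Let $S_a$ be a complement of this subspace in $\U(a)$. By \eqref{lower}, the two sides of \eqref{step} give, respectively,
\[
S_a\cap\bigoplus_{b\in\B}S_b=0
\qquad\text{and}\qquad
\U(a)=S_a+\sum_{b<a}S_b .
\]
So adjoining $S_a$ yields a partial decomposition over the lower set $\B\cup\{a\}$, contrary to maximality. Therefore $\B=\A$.
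\end{proof}

\section{Further remarks around the extension step}\label{further}

\subsection{A weaker condition that suffices}

The proof uses \eqref{C} only through \eqref{step}. It is therefore enough to check \eqref{step} along one enumeration of the poset.

\begin{cor}
Let $\prec$ be a well-ordering of $\A$ such that $b<a$ implies $b\prec a$. Then $\U$ is decomposable if and only if
\begin{equation}\label{enum}
\U(a)\cap\sum_{b\prec a}\U(b)\subseteq\U(\da)\qquad\text{for all }a\in\A.
\end{equation}
\end{cor}

\begin{proof}
Since $\{b:b\prec a\}\subseteq\check a$, necessity follows from Proposition \ref{easy}. Conversely, the initial segments of $\prec$ are lower sets and are closed under unions. Run the proof of Theorem \ref{main} with $\B$ restricted to these segments and with $a$ the first element outside $\B$. Then $\B=\{b:b\prec a\}$, and \eqref{enum} gives \eqref{step}.
\end{proof}

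\begin{rem}
Zorn's lemma may be applied above any given partial decomposition. Thus, if $\A$ is well-founded and \eqref{C} holds, every partial decomposition extends to a decomposition of $\U$.
\end{rem}

\subsection{Necessity of well-foundedness}

The next example adapts the constant family of \cite[Remark 5.1]{SP}, with the natural numbers taken in reverse order.

\begin{prop}
If $\A$ is not well-founded, there is an increasing map $\U:\A\to\Gr\K$ that satisfies \eqref{I} and is not decomposable.
\end{prop}

\begin{proof}
Take $a_0>a_1>\cdots$ in $\A$. Put $\U(a)=\K$ if $a\geq a_n$ for some $n$, and $\U(a)=0$ otherwise. A lower set $\B$ has $\U(\B)=\K$ exactly when it contains $a_n$ for all large $n$, so \eqref{I} holds. A decomposition would have a single non-zero summand $S_c$. From $\U(c)\neq0$ we get $c\geq a_n$ for some $n$, and from $\U(a_{n+1})\neq0$ we get $c\leq a_{n+1}$. This contradicts $a_n>a_{n+1}$.
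\end{proof}

\section{Interaction decomposition for factor spaces}\label{factor}

We finish by recovering the application in \cite[Section 7]{SP}. Condition \eqref{C} is checked by freezing coordinates, a device familiar from proofs of the Hammersley--Clifford theorem \cite{Lauritzen}.

\begin{cor}
Let $E=\prod_{i\in I}E_i$ be any product of non-empty sets, and let $\A$ be the poset of finite subsets of $I$. For $a\in\A$, let $\U(a)\subseteq\R^E$ be the space of functions depending only on the coordinates in $a$. Then $\U$ is decomposable.
\end{cor}

\begin{proof}
The poset $\A$ is well-founded. Fix $y\in E$ and $a\in\A$, and define a linear map $r:\R^E\to\R^E$ by $(rf)(x)=f(x|_a,\,y|_{I\setminus a})$. It is the identity on $\U(a)$ and sends $\U(b)$ into $\U(a\cap b)$. For $b\in\check a$ we have $a\cap b\subsetneq a$, so $r$ sends $\U(\check a)$ into $\U(\da)$. Any $f\in\U(a)\cap\U(\check a)$ thus satisfies $f=rf\in\U(\da)$. This is \eqref{C}, and Theorem \ref{main} applies.
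\end{proof}

\end{document}
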